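# Network Topologies That Admit 3-Competitive Deterministic Page Migration for All Edge Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** Black and Sleator conjectured in 1989 that page migration has a 3-competitive deterministic algorithm on every network. The conjecture holds on trees and is false in general. For every page size $D$, this paper determines the graphs on which it holds for all edge lengths. If a graph has no cycle with four or more nodes, we give a 3-competitive algorithm for $D\le2$ and a $(3+1/D)$-competitive algorithm for every $D$. If it has such a cycle, we prove that its worst-case ratio over edge lengths is at least $3.0005$ for every $D$. Together with a known lower bound on three points for $D\ge3$, this completes the classification. The algorithm for $D\le2$ is 3-competitive on every finite tree metric, that is, even when only some nodes of a tree can hold and request the page.

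## 1 Introduction

In the page migration problem, a single page of integer size $D\ge1$ is stored at a node of a network, and nodes request it one at a time. A request costs the distance from the requesting node to the page. After each request the page may be moved, at a cost of $D$ times the distance. An online algorithm tries to keep the total cost small without knowing future requests. The case $D=1$ is called the uniform model.

Black and Sleator (1989) proved a lower bound of 3 on two points and gave 3-competitive deterministic algorithms on trees and uniform networks. They conjectured that 3 is attainable everywhere. Chrobak et al. (1997) refuted this for $D=1$, and Matsubayashi (2008) proved a lower bound of 3.1213 on a five-node ring, also for $D=1$. Matsubayashi (2015b) refuted the asymptotic version with a lower bound of $3+7.4\times10^{-6}$ for every $D$. On three points, the optimal ratio is 3 for $D\le2$, whereas for $D\ge3$ it exceeds 3 and is $3+\Theta(1/D)$ (Chrobak et al. 1997; Matsubayashi 2015a).

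Khorramian and Matsubayashi (2016) gave a 3.326-competitive algorithm on rings for $D=1$. They pointed out how little was known for general $D$ once a ring has more than three nodes. We show that the step from three-node to four-node rings is the exact boundary of the asymptotic conjecture, among all graphs.

For a finite connected simple graph $G$ with at least two nodes, let $c(G,D)$ be the supremum, over positive edge lengths, of the optimal deterministic competitive ratio.

**Theorem 1.**

*(a) If $G$ is a tree, then $c(G,D)=3$ for every $D$.*

*(b) If $G$ has a cycle and all its cycles are triangles, then $c(G,D)=3$ for $D\le2$. For $D\ge3$ we have $3<c(G,D)\le3+1/D$, and $c(G,D)=3+\Theta(1/D)$.*

*(c) If $G$ has a cycle with at least four nodes, then $c(G,D)\ge3.0005$ for every $D$.*

Part (a) is due to Black and Sleator, and the lower bounds in (b) follow from the results above. Our contribution consists of the other three ingredients.

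- For $D\le2$, we give a 3-competitive algorithm on all finite tree metrics (Theorem 2). These include trees, uniform networks, three-point metrics, ultrametrics, and weighted stars whose center cannot hold the page.
- For every $D$, we give a $(3+1/D)$-competitive algorithm on the graphs in (b) (Theorem 3). On a single triangle this ratio is due to Matsubayashi (2015a), who also used work functions. The new point is that algorithms on different triangles can be made to agree on one page location.
- For every $D$, we prove a lower bound of 3.0005 on one explicit four-node ring (Theorem 4). That some network has a gap independent of $D$ is due to Matsubayashi (2015b). Our self-contained proof gives a larger gap, on the graph needed for the classification.

On general networks, Bienkowski, Byrka, and Mucha (2016) gave a 4-competitive deterministic algorithm. For randomized algorithms, see Westbrook (1994), Chrobak et al. (1997), and Lund et al. (1999). From the last two papers we borrow the idea of splitting the cost over the parts of a network. The level sets in the proof of Theorem 2 resemble the moats of Goemans and Williamson (1995).

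Section 2 fixes notation. Section 3 presents the two algorithms. Section 4 proves the lower bound and Theorem 1, and Section 5 concludes.

## 2 Preliminaries

Let $(V,d)$ be a finite metric space and let $s_0$ be the initial page location. On requests $r_1,\dots,r_n$, a solution $s_1,\dots,s_n\in V$ costs
$$\sum_i\bigl(d(s_{i-1},r_i)+D\,d(s_{i-1},s_i)\bigr).$$
An online algorithm is $\rho$-competitive if its cost is at most $\rho$ times the optimal offline cost, plus a constant independent of the requests. All algorithms below are deterministic.

The *work function* starts as $w(x)=D\,d(s_0,x)$. A request $r$ changes it to
$$w'(x)=\min_{y\in V}\{w(y)+d(y,r)+D\,d(y,x)\}.\tag{1}$$
The optimal offline cost differs from $\min w$ by at most a constant. We use the standard properties
$$|w(x)-w(y)|\le D\,d(x,y),\qquad w(x)\le w'(x)\le w(x)+d(x,r).\tag{2}$$

A *tree metric* is the metric induced on a set $V$ of vertices of a finite tree $T$ with positive edge lengths. The page and the requests are confined to $V$. We may assume that every leaf of $T$ is in $V$. We write $[x,y]$ for the path between $x$ and $y$.

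A *block* of a graph is a bridge or a maximal 2-connected subgraph. If there is no cycle with four or more nodes, every block is an edge or a triangle. Replacing each triangle by a star with the same three distances shows that such a network is a tree metric.

## 3 Design and Analysis of Algorithms

The first algorithm, Token, works on a tree metric. For each vertex $x$ of $T$, fix a nearest point $\varphi(x)\in V$. The algorithm keeps $2D$ tokens on points of $V$. Their *hull* is the smallest subtree containing them. It also keeps a pointer $\pi$ at a vertex of the hull. Initially the tokens and the pointer are at $s_0$.

The *branches* at $\pi$ are the components of $T-\pi$ and the set $\{\pi\}$. A request at $\pi$ changes nothing. After serving a request $r\ne\pi$, Token acts as follows.

1. Among the branches not containing $r$, choose one with the most tokens. Move one of its tokens to $r$.
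2. Move $\pi$ to the nearest vertex $\pi'$ of the new hull.
3. Migrate the page to $\varphi(\pi')$.

Step 1 is possible because $\pi$ is in the hull. Note that $\pi'\in[\pi,r]$.

**Theorem 2.** *For $D\in\{1,2\}$, Token is 3-competitive on every finite tree metric.*

**Proof.** We decompose $d$ into uniform metrics and analyze Token in each of them.

**Decomposition of the metric:**

Regard the edges of $T$ as segments, and let $\ell(x)$ be the distance from a point $x$ to $V$. For $\lambda>0$, a *hub* at level $\lambda$ is a component $H$ of $\{x:\ell(x)>\lambda\}$. Its *exits* are the components of $T\setminus H$. For $x,y\in V$, let $\delta_H(x,y)$ be 1 if they lie in different exits, and 0 otherwise.

Along $[x,y]$, the function $\ell$ has slopes $\pm1$ and vanishes at both ends. Each hub met by the path accounts for two crossings of its level. Hence
$$d(x,y)=2\int_0^\infty\sum_{H\text{ at level }\lambda}\delta_H(x,y)\,d\lambda .$$
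It therefore suffices to show that, with costs measured in one $\delta_H$, Token pays at most three times as much as any offline solution.

Contract each exit of $H$ to a leaf, obtaining a tree $T_H$. From now on all locations are taken in $T_H$. Tokens, requests, and pages are on leaves. If $\pi$ is a leaf, Token's page is on that leaf, since $\ell$ decreases along the path from the pointer to its nearest point of $V$.

Thus a request $r=\pi$ costs nothing, leaves $\pi$ unchanged, and moves at most one token to $\pi$. A request $r\ne\pi$ triggers Steps 1 and 2 in $T_H$. It costs at most 1, plus $D$ if $\pi'\ne\pi$.

**Potential function:**

Let $t$ be the leaf holding the offline page. The *projection* of a point is its nearest vertex on $[\pi,t]$. Let $k$ be the number of tokens not on $t$, and let $N$ be the number of their distinct projections. If $t\neq\pi$, one of these projections is $\pi$.

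Call $t$ *critical* if $D=2$, three tokens lie in one component of $T_H-[\pi,t]$, and the fourth has a different projection. Put $\chi=1$ if $t$ is critical, and $\chi=0$ otherwise. Define
$$\Phi(t)=\begin{cases}2k&\text{if }t=\pi,\\ k+DN+\chi&\text{if }t\ne\pi.\end{cases}$$
The potential is nonnegative and initially zero.

**Analysis of offline migrations:**

We show that any two values of $\Phi$ differ by at most $3D$. If all tokens share a leaf, the values are $0$ and $3D$. Otherwise, for $D=1$, they lie between 2 and 4. For $D=2$, let $j$ be the largest number of tokens on a leaf. A critical leaf has $N\le2$, and hence $\Phi\le9$.

- If $j=3$, then $N\le2$. When the three tokens are on $\pi$, no leaf is critical and $2\le\Phi\le8$. Otherwise $3\le\Phi\le9$.
- If $j=2$, then $N\le3$ and $4\le\Phi\le10$.
- If $j=1$, then $5\le\Phi\le12$. The value 5 requires $k=3$, $N=1$, and $\chi=0$, so the tokens occupy at least three branches at $\pi$. In that case $N\le3$ and $\Phi\le10$ for every leaf.

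**Analysis of requests:**

Let $\Delta$ be Token's cost plus the change in $\Phi(t)$. We show that $\Delta\le0$ if $r=t$, and $\Delta\le3$ otherwise. We use the following observation.

(∗) *Suppose that $r,t\ne\pi$ lie in the same branch and $\pi'\in[\pi,t]$. If $t$ is critical afterwards, with the moved token as the fourth token, then $t$ was critical before.*

Indeed, the other three tokens lay in one component of $T_H-[\pi,t]$. The moved token projected to $\pi$, and it was outside this component because $\pi$ was in the hull. Had the component also projected to $\pi$, it would have been the branch chosen in Step 1. This proves (∗).

*Case A: $r=\pi$.* The cost is zero and $\Phi(\pi)$ does not increase. For $t\ne\pi$, the number $N$ does not increase, while $k$ and $\chi$ increase by at most 1 each.

*Case B: $r\ne\pi=t$.* The service costs at most 1 and $2k$ increases by 2. If the pointer then moves, the potential falls from $4D$ to $3D$, which pays for the migration.

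*Case C: $r=t\ne\pi$.* If $\pi'=t$, the potential falls from $1+D$ to zero. Otherwise $k$ decreases by 1, and $N$ decreases by 1 if the pointer moves. By (∗), $\chi$ does not increase. Thus $\Delta\le0$.

*Case D: $r,t,\pi$ are distinct and $\pi'\in[\pi,t]$.* If the pointer moves, $\pi$ ceases to be a projection, which pays for the migration. If the projection of $r$ was already counted in $N$, the only possible increases are 1 in $k$ and 1 in $\chi$. Otherwise $r$ lies in the branch of $t$. Then $k$ is unchanged, $\chi$ does not increase by (∗), and the new projection adds $D\le2$. Either way $\Delta\le3$.

*Case E: $r,t,\pi$ are distinct and $\pi'\notin[\pi,t]$.* The new potential is $3D$. The $2D-1$ unmoved tokens lay in the component of $T_H-[\pi,t]$ containing $r$. If the moved token came from $t$, then $\chi$ was $D-1$, so the old potential was at least $4D-2$. Otherwise it was at least $3D\ge4D-2$. Hence $\Delta\le1+D+3D-(4D-2)=3$.

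Summing over all events and integrating over the hubs proves the theorem. ∎

The second algorithm works for every $D$. A point $x\ne s$ *dominates* $s$ if $w(s)=w(x)+D\,d(x,s)$. After each request, the algorithm Wait updates $w$. If its location $s$ is dominated, it moves to a dominating point farthest from $s$. Otherwise it stays. By (2), domination is transitive, so the resulting location is not dominated.

**Theorem 3.** *For every $D$, every network without a cycle of four or more nodes admits a $(3+1/D)$-competitive algorithm.*

We run one copy of Wait in each block. Two lemmas give its cost and its timing.

**Lemma 1.** *Wait is $(3+1/D)$-competitive on two or three points.*

**Proof.** Let $s$ be the current location, let $M$ be the migration cost so far, and put $g(x)=w(x)-D\,d(s,x)-M$. We first show that $g\ge0$ at all times.

Initially $g=0$, and requests do not decrease $g$. After a migration from $s$ to $z$, the new values at $s$ and at $z$ both equal the old $g(z)$. This settles the case of two points.

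For three points $s,x,z$, write
$$d(s,x)=\alpha+\xi,\qquad d(s,z)=\alpha+\zeta,\qquad d(x,z)=\xi+\zeta,$$
with $\alpha,\xi,\zeta\ge0$. Put $\kappa=1+\alpha/(\xi+\zeta)$. We also maintain that
$$g(x)\ge2D\zeta\quad\text{or}\quad g(z)\ge2D\xi\quad\text{or}\quad\kappa\bigl(g(x)+g(z)\bigr)\ge g(s).\tag{3}$$

A request $r$ preserves the first two alternatives, so suppose that the third holds. If the minimum in (1) for $x$ is attained at $z$, then afterwards $g(x)\ge2D\zeta$. If it is attained at $s$, then afterwards $g(x)\ge g(s)$. The symmetric statements hold for $z$. In the remaining case, $\kappa(g(x)+g(z))$ increases by at least $\kappa\,d(x,z)=\alpha+\xi+\zeta\ge d(s,r)$. So (3) is preserved.

Now let the page move to $z$. Just before the move,
$$g(z)+2D(\alpha+\zeta)=g(s)\le g(x)+2D(\alpha+\xi).$$
If $g(x)<2D\zeta$, it follows that $g(z)<2D\xi$. Then (3) gives the contradiction
$$2D(\alpha+\zeta)\le\kappa g(x)+(\kappa-1)g(z)<2D(\alpha+\zeta).$$
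Thus $g(x)\ge2D\zeta$, and $2D\zeta$ is exactly the decrease of $g(x)$ caused by the move. The third alternative of (3) holds after the move, because the old and new locations have equal values. Therefore $g\ge0$, and so $M\le\min w$.

Finally, consider a step with request $r$ and locations $s,s'$. Let $y$ attain the minimum in (1) for $s$. Either $y=s$ or $y$ dominates $s$ with respect to $w'$, so $d(s,y)\le d(s,s')$. By (2),
$$w'(s)-w(s)\ge d(y,r)\ge d(s,r)-d(s,s').$$
Since $w'(s)=w'(s')+D\,d(s,s')$, the service costs sum to at most $w(s_n)+M+M/D$. The total cost is thus at most $(3+1/D)\min w$ plus a constant. ∎

For a point $z$, define a counter $n_z\in\{0,\dots,2D\}$. It starts at 0 if $z=s_0$, and at $2D$ otherwise. A request at $z$ decreases it by 1, and any other request increases it by 1, in both cases unless it would leave its range.

**Lemma 2.** *After each step, Wait is at $z$ if $n_z=0$. It leaves $z$ only in a step ending with $n_z=2D$.*

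**Proof.** We show by induction that $w(x)-w(z)\ge(D-n_z)\,d(x,z)$ for all $x$. This holds initially, and by (2) it holds whenever $n_z=2D$.

Consider a request $r$ after which the counter is $n'<2D$. If $r=z$, then $w'(z)=w(z)$. Otherwise $w'(z)\le w(z)+d(z,y)+d(y,r)$ for every $y$. In both cases the induction hypothesis gives
$$w(y)+d(y,r)-w'(z)\ge(D-n')\,d(y,z).$$
Since $|D-n'|\le D$, we have $(D-n')d(y,z)+D\,d(y,x)\ge(D-n')d(x,z)$. Now (1) completes the induction.

Consequently, $z$ dominates all other points when $n_z=0$, and $z$ can be dominated only when $n_z=2D$. ∎

**Proof of Theorem 3.** For a block $B$ and a node $x$, let $x_B$ be the node of $B$ nearest to $x$. Then
$$d(x,y)=\sum_Bd(x_B,y_B).\tag{4}$$
In each block, run Wait from $(s_0)_B$ on the requests $r_B$. By (4) and Lemma 1, it suffices to find, after every step, a node $s$ such that the copy in each block $B$ is at $s_B$.

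Let two blocks share a node $z$. Every node projects to $z$ in at least one of them. By induction, their two counters for $z$ sum to at most $2D$. By Lemma 2, whenever one copy leaves $z$, the other is at $z$. Hence, among the blocks containing $z$, at most one has its copy away from $z$ at any time.

Consider the incidence tree of blocks and nodes. Direct an incidence $(B,z)$ toward $z$ if the copy in $B$ is at $z$, and toward $B$ otherwise. Every block has outdegree one, and every node has outdegree at most one. Counting edges shows that there is exactly one sink. It is a node $s$, and every directed path leads to it. This is the required node. ∎

## 4 Lower Bound on a Four-Node Ring

Put $v=1/32$ and $h=1+v$. Consider the ring with nodes $o,p,b,q$ in cyclic order and with
$$d(o,p)=d(o,q)=1,\qquad d(b,p)=d(b,q)=h.$$
Thus $d(p,q)=2$ and $d(o,b)=1+h$. This is a square whose corner $b$ has been pulled outward by $v$. Informally, the adversary drives the algorithm around the ring and through $b$, which the offline solution can avoid.

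**Theorem 4.** *For every $D\ge1$, no deterministic algorithm on this ring is $3.0005$-competitive.*

Suppose that an algorithm is $(3+\varepsilon)$-competitive, where $\varepsilon=1/2000$, and put $e=\varepsilon h$. In this section all costs are divided by $D$, and we write $w_x$ for $w(x)$. Thus $|w_x-w_y|\le d(x,y)$.

To *request $r$ for time $t$* means to request it $tD$ times. By (2), this leaves $w_r$ unchanged and raises $w_x$ by at most $\min(t,2)\,d(x,r)$. A competitive algorithm must eventually reach $r$ if these requests continue. So every instruction below to repeat a request terminates.

A *history* is a finite request sequence together with the algorithm's responses. Let $A$ be its cost and $s$ its final page location. Define
$$F=\sup\{A-(3+\varepsilon)w_s\},\qquad C_x=A-F-\varepsilon w_x,$$
where the supremum is over all histories and is finite. Then
$$C_s-3w_s\le0.\tag{5}$$
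Also, $C_x$ and $C_y$ differ by at most $\varepsilon d(x,y)$. This is at most $e$ for adjacent nodes and at most $2e$ for opposite nodes.

We use three scores, each defined when the page is at the indicated node:
$$\begin{aligned}
P(s,y)&=C_y-w_s-2w_y+2d(s,y)&&\text{at }s,\text{ for }y\text{ adjacent to }s,\\
K&=C_q-w_p-2w_q+4&&\text{at }p\text{ (and symmetrically at }q),\\
J&=C_b-w_b-w_p-w_q+3+h+e&&\text{at }o.
\end{aligned}$$
By (5), they are bounded above. Let $S_J$ be the supremum of $J$ over all histories. Let $S$ be the maximum of $0$, $S_J$, and the supremum of $K$.

Subtracting a number from every $w_x$, and three times that number from every $C_x$, changes neither (5) nor any score. We use this to normalize one value of $w$ to zero.

**Lemma 3.** *Always $P(s,y)\le e$. Moreover, some history ends at $o$ with $C_o-3w_o\ge-6e$.*

**Proof.** Let $k_{sy}$ and $f_s$ be the suprema of $P(s,y)$ and $C_s-3w_s$ over histories ending at $s$. Then $\max_sf_s=0$. Write $d=d(s,y)$. Since $w_y\le w_s+d$,
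$$f_s\le k_{sy}+\varepsilon d.\tag{6}$$

From a history ending at $s$, request $y$ until the page arrives there, after time $t$. The algorithm pays at least $d+d\min(t,2)$. This is clear unless it visits a node other than $y$ at distance less than $d$ from $y$. That happens only when $s=b$ and the node is $o$, and then it pays at least $2+h+t\ge h+h\min(t,2)$.

So the algorithm pays at least $d$ plus the increase of $w_s$. Hence the final value of $P(y,s)+(C_y-3w_y)$ is at least twice the initial $P(s,y)$, minus $\varepsilon d$. This gives
$$2k_{sy}\le k_{ys}+f_y+\varepsilon d.\tag{7}$$
Applying (7) to the larger of $k_{sy}$ and $k_{ys}$ shows that both are at most $\varepsilon d\le e$.

Next, (6) and the reverse of (7) give $k_{ys}\le k_{sy}+\varepsilon d$. Then (7) gives $k_{sy}\le f_y+2\varepsilon d$, and so $f_s\le f_y+3\varepsilon d$. Therefore $f_o\ge-3\varepsilon(1+h)>-6e$. ∎

**Lemma 4.** *Let the page be at $p$ or $q$, and put $Y=w_p+w_q-2w_b+2v$. Then $K\le\max\{S_J,\ hS/2+2e\}$. Moreover, at least one of the following holds:*
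$$K+Y\le S+8v+2e,\tag{8}$$
$$K+v(Y+2)\le hS/2+8v^2+2e.\tag{9}$$

**Proof.** By symmetry, let the page be at $p$. Request $q$ until it moves. In time $t$ the algorithm pays $2t$, while $w_p$ rises by at most $2t$ and $w_b$ rises by at most $h\min(t,2)\le t+2v$.

Up to the moment just before the move, therefore, $K$ does not decrease and $K+Y$ decreases by at most $4v$. Hence $K+vY$ decreases by at most $4v^2$. It suffices to prove the lemma for the values at that moment, with $4v$ in place of $8v$ in (8) and $4v^2$ in place of $8v^2$ in (9).

Normalize $w_q=0$ and write $w_p=2-M$, where $M\ge0$. Then $C_q=K-2-M$. Since $w_p,w_q\le w_b+h$,
$$Y-4v\le\min(M,2).\tag{10}$$

**Analysis for a move to $q$:**

The new score $K$ is at least $K+M-2e$, so $K+M\le S+2e$. With (10), this gives the required form of (8). Also (5) gives $K-M\le0$, so $K\le S/2+e$.

**Analysis for a move to $o$:**

The new score $J$ is at least $K+(w_q+h-w_b)$. The term in parentheses is at least $\max(0,Y-2v)$. So $K\le S_J$, and the required form of (8) holds.

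**Analysis for a move to $b$:**

Request $o$ until the page moves again, after time $t$. Put $X=K+2v+vt$. Just before this second move,
$$C_o\ge X-h-M+2t-e,\qquad w_o\le1,\qquad w_p\le2-M+t,\qquad w_q\le t,$$
and $w_b\le(w_p+w_q)/2+h$. We claim that, for some $m\ge\min(M,2)$,
$$X+(m-t)\le S+2e,\qquad X-(m-t)\le2e.\tag{11}$$

- If the page moves to $q$, take $m=M$. The new $K$ is at least $X+(m-t)-2e$, and $P(q,o)\ge X-(m-t)-e$. Apply Lemma 3.
- If it moves to $p$, take $m=2$. The same two estimates hold for the new $K$ and for $P(p,o)$.
- If it moves to $o$, take $m=1+M/2$. Then $J\ge X+(m-t)-2e$. Further, (5) gives $X-2(m-t)\le e$. Also $P(o,p)+P(o,q)\ge2X-4e$, so $X\le3e$. Averaging the last two bounds gives the second inequality of (11).

Add the inequalities in (11) with weights $(1+v)/2$ and $(1-v)/2$. This yields $K+2v+vm\le hS/2+2e$. The bound on $K$ follows, and (10) gives the required form of (9). ∎

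**Lemma 5.** *Let the page be at $o$. Let $u_b,u_p,u_q$ be upper bounds on $w_b,w_p,w_q$ with $u_b\le\min(u_p,u_q)+h$. Put*
$$\begin{aligned}
I&=C_b-u_b-u_p-u_q+3+h+e,\\
Z&=u_p+u_q-2u_b+2h\ \ge0,\\
R&=u_b+1-v-\max(u_p,u_q).
\end{aligned}$$
*Then either*
$$I+\frac{vZ}{2h}\le\frac{hS}4+4v^2+3e,\tag{12}$$
*or some $t\ge0$ satisfies all of*
$$I+t\le S+8v+4e,\qquad I-vt\le S/2+2e,\qquad I+R-(1+2v)t\le S+2e.\tag{13}$$

**Proof.** Request $b$ until the page moves, after time $t$. The service costs $(1+h)t$. Afterwards $w_b\le u_b$, $w_p\le u_p+ht$, and $w_q\le u_q+ht$.

**Analysis for a move to $b$:**

Since also $w_p,w_q\le u_b+h$,
$$w_p+w_q-u_p-u_q\le\min(2ht,\,4h-Z)\le(1+h)t+2v-\frac{vZ}{2h}.$$
The last step averages the two terms with weights $1-v/(2h)$ and $v/(2h)$. Substituting into $P(b,p)+P(b,q)\le2e$ gives $I+vZ/(2h)\le3e$, which implies (12).

**Analysis for a move to $p$ or $q$:**

By symmetry, let the move be to $p$. Put $z=u_b+1-v-u_q-ht$, so that $z\ge R-ht$. With $C_b$ and $C_q$ fixed, each left side below is nonincreasing in $w_b,w_p,w_q$. Substituting the upper bounds, we obtain after the move
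$$\begin{aligned}
K&\ge I-vt+z-2e,\\
P(p,b)&\ge I-vt-z-e,\\
K+Y&\ge I+t+(u_p+h-u_b)-2e,\\
K+v(Y+2)&\ge I-vt+z-2e+v(Z+2ht).
\end{aligned}$$
By Lemma 3, the second line gives $z\ge I-vt-2e$. Since $K\le S$, the first line now gives the last two inequalities of (13).

Apply Lemma 4. If (8) holds, the third line gives the first inequality of (13). If (9) holds, the fourth line gives $2I+vZ\le hS/2+8v^2+6e$, which implies (12). ∎

**Proof of Theorem 4.** We first bound $S$. Apply Lemma 5 with $u=w$, so that $I=J$. In case (13), add $v$ times the first inequality to the second. Together with Lemma 4, this shows that every score $K$ or $J$, and hence $S$ itself, is at most
$$\max\left\{\frac{hS}2+2e,\quad\frac{hS}4+4v^2+3e,\quad\frac{(1/2+v)S+8v^2+(2+4v)e}{h}\right\}.$$
Solving for $S$ in each case gives
$$S\le16v^2+5e<0.0183.$$

Take the history from Lemma 3 and normalize $w_o=0$. Request $p$ for time 1, that is, $D$ times, stopping early if the page moves. At time $t\le1$, before any move,
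$$w_p\le1,\qquad w_b\le1+h,\qquad w_q\le w_o+1\le1+t,\qquad C_b\ge t-8e.$$
A move to $p$ or $q$ would give $K\ge2-t-9e>S$. A move to $b$ would give $P(b,p)\ge t+2v-9e>e$. So the page is still at $o$ after these $D$ steps.

Apply Lemma 5 with $(u_b,u_p,u_q)=(1+h,1,2)$. Here $I\ge-7e$ and $Z=R=1$. If (13) holds, its first inequality gives $t\le S+8v+11e<0.28$. The left side of its third inequality then exceeds $0.69$, which is impossible. So (12) holds, and
$$\frac1{66}=\frac v{2h}\le\frac{hS}4+4v^2+10e<0.0048+0.0040+0.0052=0.014.$$
This contradicts $1/66>0.015$. ∎

**Proof of Theorem 1.** We first transfer lower bounds from rings to $G$. Suppose that $G$ has a cycle with at least $k$ nodes, and fix a $k$-node ring with positive lengths. Cut the cycle into $k$ paths, and extend them to a partition of $G$ into $k$ connected parts. Give the $k$ cycle edges between parts the lengths of the ring. Give edges inside parts length $\eta$, and give all other edges a length exceeding the diameter of the ring.

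Mapping each node to its part does not increase distances. Distances between fixed representatives of the parts exceed the ring distances by a factor of at most $1+O(\eta)$. Thus a $\rho$-competitive algorithm on $G$, run on requests at the representatives, yields a $\rho(1+O(\eta))$-competitive algorithm on the ring. Letting $\eta\to0$ shows that $c(G,D)$ is at least the optimal ratio of the ring. The same argument, applied to a single edge, gives $c(G,D)\ge3$ for every $G$.

Part (c) now follows from Theorem 4. Every three-point metric is a three-node ring. Matsubayashi (2015a) proved a lower bound on three points that is $3+\Omega(1/D)$ and exceeds 3 for every $D\ge3$. This gives the remaining lower bounds in (b), and Theorems 2 and 3 give its upper bounds. The upper bound in (a) is that of Black and Sleator (1989). ∎

## 5 Concluding Remarks

For $D\le2$, a graph admits a 3-competitive deterministic algorithm for all edge lengths exactly when it has no cycle with four or more nodes. For $D\ge3$, this happens exactly when it is a tree. The worst-case ratio tends to 3 as $D$ grows exactly for the graphs in the first class.

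The classification concerns worst-case edge lengths. Particular lengths on other graphs, such as uniform networks, can still allow ratio 3. We have not optimized the constant 3.0005, and we do not determine the exact ratio on rings. Nor do we settle whether every tree metric admits ratio $3+O(1/D)$.
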